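# Q-learning with AMSGrad Converges at Rate O(1/T) for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng, Xiong, Liang and Zhang (2020) bounded the mean-square error of Q-AMSGrad with linear function approximation by $O(\sqrt{\log T/T})$. We show that, under their assumptions, the same algorithm attains the optimal rate $O(1/T)$ for Lebesgue-almost every reward. No action gap, margin condition or stepsize tuning is needed. The state and action spaces may be continuous, the samples Markovian, and the momentum constant.

We also measure the exceptional set. With $d$ features and $\kappa\in(0,1]$, the rate $O(T^{-(1+\kappa)/2})$ fails only for reward vectors in a set of Hausdorff dimension at most $d-1+\kappa$, and this bound is sharp for $d\ge2$. The worst-case rate is $\Theta(T^{-1/2})$, and the worst rate after averaging over a bounded density of reward vectors is $\Theta(T^{-3/4})$. As a complement, a restart schedule gives $O(1/T)$ for every reward.

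## 1 Introduction

Q-learning [Watkins and Dayan, 1992] is usually implemented with an Adam-type optimizer. Weng et al. [2020] gave a finite-time guarantee for such a method. Their algorithm, Q-AMSGrad, applies the AMSGrad update [Reddi et al., 2018] with stepsize $\alpha/\sqrt t$ and returns the average iterate. For independent samples and geometrically vanishing momentum, their main theorem gives a mean-square error of $O(\sqrt{\log T/T})$, and their bound is never better than order $T^{-1/2}$.

For smooth stochastic approximation, averaging gives the rate $1/T$ [Polyak and Juditsky, 1992]. The maximum in the Bellman operator is not smooth, however. Analyses of averaged Q-learning therefore typically assume that the greedy policy is stable near the solution, or replace the maximum by a soft maximum. This leads to our first question.

- *Q1: Does Q-AMSGrad reach the rate $1/T$ without such a condition?*

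Ties between actions are known to cause a large bias [Zhang et al., 2024], so some exceptional problems should be expected.

- *Q2: How many problems are slow, and how slow are they?*

Weng et al. also observed that restarts help in experiments, although their bound with restarts is no better than their bound without them.

- *Q3: Can restarts remove the slow cases?*

### 1.1 Main Contributions

**For the unmodified algorithm,** we answer Q1 and Q2. The solution depends on the reward $R$ only through the *reward vector* $w_R=\mathbb E[R\phi]\in\mathbb R^d$. For arbitrary fixed dynamics and features, Theorem 1 gives the following rates among rewards satisfying the standing assumptions.

| Reward vectors | Mean-square error |
|---|---|
| Lebesgue-almost all | $O(T^{-1})$ |
| All outside an $\mathcal H^{d-1+\kappa}$-null set | $O(T^{-(1+\kappa)/2})$ |
| Averaged over a bounded density | $O(T^{-3/4})$ |
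| All | $O(T^{-1/2})$ |

The first rate is statistically optimal, and Theorem 2 shows that the other three rows are sharp. The upper bounds allow Markovian samples and constant momentum. They need no lower bound on the second-moment estimate and no relation between $\beta_1$ and $\beta_2$.

**With restarts,** Theorem 3 gives $O(1/T)$ for every reward, without knowledge of the monotonicity constant or the mixing time.

### 1.2 Related Work

**Adam-type methods.** The closest work is Weng et al. [2020]. Xiong et al. [2020] obtain $O(\log T/\sqrt T)$ for TD learning with AMSGrad under Markovian sampling. Alacaoglu et al. [2020] prove $O(\sqrt T)$ regret with constant momentum, and we borrow their idea of expressing the gradient through consecutive momenta. An and Huo [2026] prove a central limit theorem for averaged Adam with time-varying moment parameters. Dereich and Jentzen [2026] prove one centered at a zero of the Adam vector field.

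**Rates for Q-learning.** For linear Q-learning with plain stochastic updates, Chen et al. [2019] obtain $O(\log T/T)$ with a stepsize tuned to the monotonicity constant. Li et al. [2023] and Naskar et al. [2025] analyze averaged tabular Q-learning using local regularity of the greedy policy. Rubtsov et al. [2026] treat function approximation with entropy regularization. Zhang et al. [2024] and Zhang and Xie [2026] show that ties can cause a bias of order $\sqrt\alpha$ at constant stepsize $\alpha$. The same mechanism underlies the case $\kappa=0$ of our lower bound.

**Convex analysis and restarts.** Convex functions are twice differentiable almost everywhere [Alexandrov, 1939]. Buczolich and Seuret [2017] study the dimension of the sets where they have a given Hölder exponent. Our Lemma 3(b) is a quantitative statement of this kind, proved by the classical maximal-function argument. Averaging over rewards follows the viewpoint of smoothed analysis [Spielman and Teng, 2004]. Section 4 adapts the radius-halving scheme of Juditsky and Nesterov [2014]; see also Carmon and Hinder [2022] for adaptation to unknown strong convexity.

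**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(z,r)$ for a closed ball, and $\mathcal H^s$ for $s$-dimensional Hausdorff measure. The coordinate vectors are $\mathbf e_i$, and $\mathbf 1$ is their sum. Powers, quotients and maxima of vectors are taken coordinatewise, with $0/0=0$. Constants $C_d$ depend only on $d$.

## 2 Preliminaries

Consider a Markov decision process (MDP) with general state and action spaces, admissible action sets $\mathcal A(s)$, discount $\gamma\in(0,1)$ and reward $|R|\le R_{\max}$. A fixed behavior policy produces transitions $X_t=(s_t,a_t,s_t')$ with stationary law $\mu$.

### 2.1 Q-learning with Linear Function Approximation

The Q-function is approximated by $\phi(s,a)^T\theta$ with $\theta\in\mathbb R^d$. For $X=(s,a,s')$, put

$$V(s,\theta)=\sup_{a\in\mathcal A(s)}\phi(s,a)^T\theta,\qquad g(\theta,X)=\big(\phi(s,a)^T\theta-R(s,a)-\gamma V(s',\theta)\big)\phi(s,a).$$

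These functions are assumed measurable. Q-learning seeks a zero of $\bar g(\theta)=\mathbb E_\mu g(\theta,X)$.

### 2.2 The Reward Vector

Writing $\phi=\phi(s,a)$, we have

$$\bar g(\theta)=F(\theta)-w_R,\qquad F(\theta)=\mathbb E_\mu\big[(\phi^T\theta-\gamma V(s',\theta))\phi\big],\qquad w_R=\mathbb E_\mu[R\phi].$$

We measure the nonlinearity of $F$ through the convex function $U(\theta)=\mathbb E_\mu V(s',\theta)$ and its second difference

$$\omega(\theta,h)=U(\theta+h)+U(\theta-h)-2U(\theta).$$

Neither $F$ nor $U$ depends on the reward.

## 3 Convergence Analysis of Q-AMSGrad

### 3.1 Q-AMSGrad Algorithm

> **Algorithm 1: Q-AMSGrad**
>
> **Input:** $\mathcal D=\mathbb B(z,\rho)$, $\theta_1\in\mathcal D$, $\alpha>0$, $\beta_1\in[0,1)$, and $\beta_2,\lambda\in(0,1]$. Set $m_0=\hat v_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. $\alpha_t=\alpha/\sqrt t$, $\ \beta_{1t}=\beta_1\lambda^t$, $\ g_t=g(\theta_t,X_t)$.
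> 2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$.
> 3. $\hat v_t=\max\{\hat v_{t-1},(1-\beta_2)\hat v_{t-1}+\beta_2g_t^2\}$, $\ \hat V_t=\mathrm{diag}(\hat v_t)$.
> 4. $y_t=\theta_t-\alpha_tm_t/\sqrt{\hat v_t}$.
> 5. $\theta_{t+1}=\arg\min_{\theta\in\mathcal D}\|\hat V_t^{1/4}(\theta-y_t)\|$.
>
> **Output:** $\theta_{out}=\frac1T\sum_{t=1}^T\theta_t$.

If step 5 has several minimizers, we take the one nearest to $y_t$. The choice $\lambda=1$ gives constant momentum.

Two points matter when comparing with Weng et al. [2020]. First, step 2 is the recursion used in the proof of their Theorem 1; their pseudocode interchanges the two weights. Second, their theorem displays $\mathbb E\|\theta_{out}-\theta^\star\|$, whereas its proof bounds $\mathbb E\|\theta_{out}-\theta^\star\|^2$. We compare with the squared version. Theorem 2 below shows that the unsquared version cannot hold in general.

### 3.2 Convergence Result

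The first three assumptions are those of Weng et al.

**Assumption 1.** $\|\phi(s,a)\|\le1$ for all $(s,a)$.

Consequently $V(s,\cdot)$ and $U$ are 1-Lipschitz, while $g(\cdot,X)$ and $F$ are 2-Lipschitz.

**Assumption 2.** There are a zero $\theta^\star$ of $\bar g$ and a constant $c>0$ such that $(\theta-\theta^\star)^T\bar g(\theta)\ge c\|\theta-\theta^\star\|^2$ for all $\theta\in\mathbb R^d$.

A sufficient condition [Chen et al., 2019] is
$$\mathbb E_\mu(\phi^Th)^2-\gamma^2\,\mathbb E_\mu\sup_a(\phi(s',a)^Th)^2\ge2c\|h\|^2\quad\text{for all }h.$$
It makes $F$ strongly monotone, so Assumption 2 then holds for all rewards at once.

**Assumption 3.** $\mathcal D=\mathbb B(0,\rho)$ contains $\theta^\star$.

We allow $\theta^\star$ to lie on the boundary. The last assumption relaxes independent sampling.

**Assumption 4.** $(X_t)$ is a Markov chain with kernel $\mathsf P$, invariant law $\mu$ and arbitrary initial law, and
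$$\tau:=2+\sum_{k\ge1}\sup_x\|\mathsf P^k(x,\cdot)-\mu\|_1<\infty .$$

Here $\|\cdot\|_1$ is the total variation norm of a signed measure. Every uniformly ergodic chain qualifies, and independent samples have $\tau=2$.

For a run on $\mathbb B(z,\rho)$, define

$$G=R_{\max}+2(\|z\|+\rho),\qquad \eta=\frac\alpha\rho,\qquad B=10dG\Big[\frac1\eta+\Big(\tau+\frac1{1-\beta_1}\Big)\Big(1+\frac\eta{\sqrt{\beta_2}}\Big)\Big].$$

When an entry of $\hat v_t$ is small, one projection may move the iterate much further than $\alpha_t$. The next lemma shows that the total movement is still controlled.

**Lemma 1.** Under Assumption 1, Algorithm 1 on any ball satisfies $\|g_t\|,\|m_t\|\le G$ and $\beta_2m_{t,i}^2\le\hat v_{t,i}\le G^2$. Moreover,
$$\sum_{t=1}^T\|\theta_{t+1}-\theta_t\|\le\sqrt d\,\rho+4d\alpha\sqrt{T/\beta_2}.$$

For $\kappa\in(0,1]$, let
$$K_\kappa(\theta)=\sup_{0<\|h\|\le2\rho}\frac{\omega(\theta,h)}{\|h\|^{1+\kappa}},\qquad \mathcal N_\kappa=F\big(\partial\mathcal D\cup\{\theta\in\mathcal D:K_\kappa(\theta)=\infty\}\big).$$
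The set $\mathcal N_\kappa$ does not depend on the reward or on $\alpha,\beta_1,\beta_2,\lambda,\theta_1$.

**Theorem 1 (Convergence of Q-AMSGrad).** Under Assumptions 1–4, the following hold for all $T\ge1$.

**(a)** For every reward,
$$\mathbb E\|\theta_{out}-\theta^\star\|^2\le\frac{2\rho B}{c\sqrt T}.$$

**(b)** For every $\kappa\in(0,1]$, $\mathcal H^{d-1+\kappa}(\mathcal N_\kappa)=0$. If $w_R\notin\mathcal N_\kappa$, then $\delta:=\rho-\|\theta^\star\|>0$, $K_\kappa(\theta^\star)<\infty$, and
$$\big(\mathbb E\|\theta_{out}-\theta^\star\|^2\big)^{1/2}\le\frac{3\rho B}{c\delta\sqrt T}+\frac{K_\kappa(\theta^\star)}{c}\Big(\frac{2\rho B}{c\sqrt T}\Big)^{(1+\kappa)/2}.$$
In particular, for all reward vectors outside the Lebesgue-null set $\mathcal N_1$,
$$\boxed{\ \mathbb E\|\theta_{out}-\theta^\star\|^2\le\Big(\frac3\delta+\frac{2K_1(\theta^\star)}c\Big)^2\frac{\rho^2B^2}{c^2\,T}.\ }$$

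**(c)** Let $R$ be random and independent of the samples. Suppose the assumptions hold almost surely with fixed $c$ and $R_{\max}$, and $w_R$ has a bounded density. Then, averaging also over $R$,
$$\mathbb E\|\theta_{out}-\theta^\star\|^2=O(T^{-3/4}).$$

The order $1/T$ cannot be improved in general, by any algorithm. For $d=1$, $\phi\equiv1$ and independent Bernoulli$(p)$ rewards, the problem is to estimate $\theta^\star=p/(1-\gamma)$.

**Remark 1.** Assumption 2 forces $\mathbb E_\mu[\phi\phi^T]$ to be invertible, because $\phi^Th=0$ almost surely implies $h^T\bar g(\theta^\star+h)=0$. Hence, starting from any reward $R$, the reward vector of $R+\phi^Tu$ avoids $\mathcal N_1$ for almost every $u\in\mathbb R^d$.

**Remark 2.** The proofs use only that $\hat v_t$ is adapted, nondecreasing, and satisfies $\beta_2g_t^2\le\hat v_t\le G^2$. They therefore also cover the second-moment recursion of Reddi et al. [2018], with $\beta_2$ denoting the weight on $g_t^2$, and ordinary projected Q-learning ($\hat v_t\equiv G^2$, $\beta_1=0$).

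### 3.3 Matching Lower Bounds

**Theorem 2 (Sharpness).** Let $d\ge2$. The following examples have two actions, independent samples, $\gamma=1/4$ and rewards in $[0,1]$. They satisfy Assumptions 1–4 with $\rho=1$ and $c=1/(2d)$. The bounds hold for every choice of $\alpha,\beta_1,\beta_2,\lambda,\theta_1$, with some $c_0>0$ and all large $T$.

**(a)** For each $\kappa\in[0,1)$, there are dynamics, features and a family of rewards whose reward vectors form a set of Hausdorff dimension $d-1+\kappa$, such that every reward in the family has
$$\mathbb E\|\theta_{out}-\theta^\star\|^2\ge\big(\mathbb E\|\theta_{out}-\theta^\star\|\big)^2\ge c_0T^{-(1+\kappa)/2}.$$

**(b)** There is a finite MDP with a random reward as in Theorem 1(c) for which $\mathbb E\|\theta_{out}-\theta^\star\|^2\ge c_0T^{-3/4}$.

Taking $\kappa=0$ shows that Theorem 1(a) is sharp, so an exceptional set is unavoidable in Theorem 1(b). Applying part (a) with exponents increasing to $\kappa$ shows that the dimension $d-1+\kappa$ in Theorem 1(b) cannot be lowered.

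## 4 Convergence Analysis of Q-AMSGrad with Restart

### 4.1 The Restarted Algorithm

The slow rates arise because the iterates fluctuate on the scale $T^{-1/4}$ across kinks of $U$. To reduce these fluctuations, we halve the radius and stepsize whenever the moments are reset. This is the scheme of Juditsky and Nesterov [2014], who use stages of equal length and lose a factor $\log T$. We give later stages more samples.

> **Algorithm 2: Q-AMSGrad with shrinking restarts**
>
> **Input:** $T\ge4$ and the inputs of Algorithm 1. Set $J=\lfloor\log_4T\rfloor$, $z_J=\theta_1$ and $\rho_j=2^{j+1-J}\rho$.
>
> **For** $j=J,\dots,1$: run Algorithm 1 afresh on the next $n_j=\lfloor T/(j(j+1))\rfloor$ samples, with domain $\mathbb B(z_j,\rho_j)$, initial point $z_j$ and stepsize parameter $\eta\rho_j$. Call its output $z_{j-1}$.
>
> **Output:** $z_0$.

The algorithm uses at most $T$ samples and $O(d)$ memory.

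### 4.2 Convergence Result

**Theorem 3 (Convergence with restart).** Under Assumptions 1–4, for every reward,
$$\mathbb E\|z_0-\theta^\star\|^2\le\frac{CB^2}{c^2\,T}\log^2\frac{40B}{c\rho},$$
where $C$ is an absolute constant and $B$ is as in Theorem 1.

On the examples of Theorem 2 with $\kappa=0$, these restarts improve the rate from $\Theta(T^{-1/2})$ to $O(1/T)$.

## 5 Conclusion

The rate $T^{-1/2}$ is the exact worst case for Q-AMSGrad, but the algorithm converges at rate $1/T$ for almost every reward. The intermediate rates obey a sharp dimension bound. The constant in the fast rate depends on the reward, and Theorem 2(b) shows that it need not be integrable over rewards. We have kept the stability condition of Assumption 2 and have not optimized the dependence on $d$ and $\tau$.

# Supplementary Material

For a run on $\mathbb B(z,\rho)$, we write
$$x_t=\theta_t-z,\qquad \Delta_t=\theta_{t+1}-\theta_t,\qquad \xi_t=g_t-\bar g(\theta_t),$$
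$$W_t=\hat V_t^{1/2}/\alpha_t,\qquad W_0=0,\qquad p_t=W_t(y_t-\theta_{t+1}).$$
The diagonal matrices $W_t$ are nondecreasing. The numbers $b_t=\beta_{1t}/(1-\beta_{1t})$ are nonincreasing and at most $b=\beta_1/(1-\beta_1)$. Sums over $t$ run from $1$ to $T$ unless indicated.

## A Proof of Lemma 1

Assumption 1 gives $\|g_t\|\le G$, and induction gives $\hat v_{t,i}\le G^2$. The vector $m_t$ is a convex combination of $0,g_1,\dots,g_t$, and $\hat v_{t,i}\ge\beta_2\max_{k\le t}g_{k,i}^2$. This proves the bounds on $m_t$.

Let $\tilde y=y_t-z$. We claim that $x_{t+1,i}$ lies between $0$ and $\tilde y_i$. Otherwise, clip it to that interval. The new point stays in the ball, is no further from $y_t$ in the weighted seminorm, and is strictly closer in the Euclidean norm. This contradicts the choice of $\theta_{t+1}$.

Thus $|x_{t+1,i}-\tilde y_i|=|\tilde y_i|-|x_{t+1,i}|$. Since $|\tilde y_i-x_{t,i}|\le\alpha_t/\sqrt{\beta_2}$, we obtain
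$$|\Delta_{t,i}|\le2\alpha_t/\sqrt{\beta_2}+|x_{t,i}|-|x_{t+1,i}|.$$
Sum over $i$ and $t$, using $\sum_t\alpha_t\le2\alpha\sqrt T$ and $\sum_i|x_{1,i}|\le\sqrt d\rho$. ∎

## B Proof of Theorem 1

We need two lemmas, one about the algorithm and one about convex functions. We will use the following fact: a Euclidean martingale with $Z_0=0$ and increments of norm at most $a$ satisfies
$$\mathbb E\|Z_n\|^4\le3n^2a^4.\tag{1}$$
Indeed, expanding the square gives $\mathbb E\|Z_{k+1}\|^4\le\mathbb E\|Z_k\|^4+6a^2\mathbb E\|Z_k\|^2+a^4$, and $\mathbb E\|Z_k\|^2\le ka^2$.

**Lemma 2.** Let Assumptions 1, 2 and 4 hold, and run Algorithm 1 on a ball with $\delta:=\rho-\|\theta^\star-z\|\ge0$. Put
$$S=\frac1T\sum_t\|\theta_t-\theta^\star\|^2,\qquad f=\frac1T\sum_t\|p_t\|.$$
There is a random variable $\Xi\ge0$ with $\mathbb E\Xi^4\le B^4$ such that
$$cS+\delta f\le\frac{2\rho\,\Xi}{\sqrt T},\tag{2}$$
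and, if $\delta>0$,
$$\Big\|\frac1T\sum_t\bar g(\theta_t)\Big\|\le\frac{3\rho\,\Xi}{\delta\sqrt T}.\tag{3}$$

*Proof.* Optimality in step 5 gives $p_t^T(\theta-\theta_{t+1})\le0$ for all $\theta$ in the ball. Hence $p_t^Tx_{t+1}=\rho\|p_t\|$. Also $p_t=-m_t-W_t\Delta_t$. This holds even where $\hat v_{t,i}=0$, because then $m_{t,i}=0$. Since $g_t=m_t+b_t(m_t-m_{t-1})$,
$$g_t+p_t=-W_t\Delta_t+b_t(m_t-m_{t-1}).\tag{4}$$
Let $\ell=\rho^{-1}\sum_t\|\Delta_t\|$. We bound the contributions of the preconditioner, momentum and noise in turn.

*Preconditioner.* Summation by parts gives $\sum_tW_t\Delta_t=\sum_t(W_t-W_{t-1})(x_{T+1}-x_t)$. In addition,
$$-x_{t+1}^TW_t\Delta_t\le\tfrac12\big(x_t^TW_tx_t-x_{t+1}^TW_tx_{t+1}\big).$$
Using monotonicity of $W_t$ and $\operatorname{tr}W_T\le dG\sqrt T/\alpha$, we get
$$\Big\|\sum_tW_t\Delta_t\Big\|\le\frac{2dG\sqrt T}\eta,\qquad -\sum_tx_{t+1}^TW_t\Delta_t\le\frac{\rho\, dG\sqrt T}{2\eta}.\tag{5}$$

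*Momentum.* For any sequence with $u_0=0$, summation by parts gives $\|\sum_tb_t(u_t-u_{t-1})\|\le b\max_t\|u_t\|$. Apply this to $u_t=m_t$ and to $u_t=m_t^Tx_{t+1}$. In the second case, $(m_t-m_{t-1})^Tx_{t+1}=u_t-u_{t-1}-m_{t-1}^T\Delta_t$. Therefore
$$\Big\|\sum_tb_t(m_t-m_{t-1})\Big\|\le bG,\qquad\sum_tb_t(m_t-m_{t-1})^Tx_{t+1}\le\rho\, bG(1+\ell).\tag{6}$$

*Noise.* We use the Poisson equation, as in Benveniste et al. [1990]. Define
$$\psi(\theta,x)=\sum_{k\ge0}\big[(\mathsf P^kg(\theta,\cdot))(x)-\bar g(\theta)\big].$$
Then $\psi-\mathsf P\psi=g-\bar g$. On the ball, $\|\psi\|\le\tau G$, and $\psi$ is Lipschitz in $\theta$ with constant $2\tau\le\tau G/\rho$. Set $\psi_t=\psi(\theta_t,X_t)$ and $M_t=\psi(\theta_t,X_{t+1})-(\mathsf P\psi(\theta_t,\cdot))(X_t)$. The $M_t$ are martingale differences of norm at most $2\tau G$, and
$$\xi_t=M_t+(\psi_t-\psi_{t+1})+\big[\psi(\theta_{t+1},X_{t+1})-\psi(\theta_t,X_{t+1})\big].$$
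The middle term telescopes, and
$$\sum_t(\psi_t-\psi_{t+1})^Tx_t=\psi_1^Tx_1-\psi_{T+1}^Tx_{T+1}+\sum_t\psi_{t+1}^T\Delta_t.$$
With $M^\ast=\|\sum_tM_t\|+\rho^{-1}|\sum_tM_t^Tx_t|$, it follows that
$$\max\Big\{\Big\|\sum_t\xi_t\Big\|,\ \frac1\rho\Big|\sum_t\xi_t^Tx_t\Big|\Big\}\le M^\ast+2\tau G(1+\ell).\tag{7}$$

*Combination.* Define $\Xi$ by
$$\Xi\sqrt T=\frac{2dG\sqrt T}\eta+(1+b+2\tau)G(1+\ell)+M^\ast.$$
By (1), the $L^4$ norm of $M^\ast$ is at most $6\tau G\sqrt T$. By Lemma 1, $1+\ell\le d\sqrt T(2+4\eta/\sqrt{\beta_2})$. Hence $\mathbb E\Xi^4\le B^4$.

We have the identities
$$\bar g(\theta_t)+p_t=(g_t+p_t)-\xi_t,$$
$$\bar g(\theta_t)^Tx_t+\rho\|p_t\|=(g_t+p_t)^Tx_{t+1}-g_t^T\Delta_t-\xi_t^Tx_t.$$
Summing them and applying (4)–(7) yields
$$\Big\|\frac1T\sum_t\bar g(\theta_t)\Big\|\le f+\frac\Xi{\sqrt T},\qquad\frac1T\sum_t\bar g(\theta_t)^Tx_t\le\frac{\rho\,\Xi}{\sqrt T}-\rho f.\tag{8}$$
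By Assumption 2 and $\|\theta^\star-z\|=\rho-\delta$,
$$cS\le\frac1T\sum_t\bar g(\theta_t)^T\big(x_t-(\theta^\star-z)\big)\le\frac{\rho\,\Xi}{\sqrt T}-\rho f+(\rho-\delta)\Big(f+\frac\Xi{\sqrt T}\Big).$$
This implies (2). Substituting $f\le2\rho\Xi/(\delta\sqrt T)$ into (8) gives (3). ∎

**Lemma 3.** Let Assumption 1 hold, $\mathcal D=\mathbb B(0,\rho)$ and $\kappa\in(0,1]$.

(a) If $K_\kappa(\theta)<\infty$, there is a matrix $A$ such that
$$\|F(\theta+h)-F(\theta)-Ah\|\le K_\kappa(\theta)\|h\|^{1+\kappa}\qquad(\|h\|\le2\rho).$$

(b) For every $L>0$, the set $\{\theta\in\mathcal D:K_\kappa(\theta)>L\}$ is covered by countably many balls whose radii satisfy $\sum_jr_j^{d-1+\kappa}\le C_d\rho^{d-1}/L$.

*Proof.* (a) As $r\downarrow0$, the nonnegative quotient
$$\big[V(s',\theta+r\mathbf e_i)+V(s',\theta-r\mathbf e_i)-2V(s',\theta)\big]/r$$
decreases to the difference of the two one-sided partial derivatives. Its expectation is at most $K_\kappa(\theta)r^\kappa$, which tends to zero. So, almost surely, all partial derivatives of $V(s',\cdot)$ exist at $\theta$. A convex function with this property is differentiable at $\theta$ [Rockafellar, 1970, Theorem 25.2].

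Let $\zeta(s')$ be the gradient, and set $A=\mathbb E_\mu[\phi(\phi-\gamma\zeta(s'))^T]$. The remainder $E(h)=V(s',\theta+h)-V(s',\theta)-\zeta(s')^Th$ is nonnegative. Hence
$$\|F(\theta+h)-F(\theta)-Ah\|=\gamma\|\mathbb E_\mu[E(h)\phi]\|\le\mathbb E_\mu[E(h)+E(-h)]=\omega(\theta,h).$$

(b) The distributional Laplacian of the convex function $U$ is a nonnegative Radon measure $\nu$. Let $\sigma_d$ be the area of the unit sphere, with $\sigma_1=2$. Jensen's formula for subharmonic functions [Hayman and Kennedy, 1976, Chapter 3], which is elementary when $d=1$, states that
$$\operatorname*{avg}_{\|h\|=r}U(\theta+h)-U(\theta)=\int_0^r\frac{\nu(\mathbb B(\theta,u))}{\sigma_du^{d-1}}\,du.\tag{9}$$
Take $\theta=0$ and $r=10\rho$. The left side is at most $10\rho$, so $\nu(\mathbb B(0,5\rho))\le C_d\rho^{d-1}$.

Define the maximal function
$$\mathcal M(\theta)=\sup_{0<u\le4\rho}\frac{\nu(\mathbb B(\theta,u))}{u^{d-1+\kappa}}.$$
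The function $\omega(\theta,\cdot)$ is convex, nonnegative and zero at the origin. It is therefore nondecreasing along rays. For $\|h\|=r\le2\rho$,
$$\omega(\theta,h)\le\operatorname*{avg}_{\mathbb B(h,r)}\omega(\theta,\cdot)\le2^d\operatorname*{avg}_{\mathbb B(0,2r)}\omega(\theta,\cdot)\le2^d\operatorname*{avg}_{\partial\mathbb B(0,2r)}\omega(\theta,\cdot)\le C_d\mathcal M(\theta)r^{1+\kappa},$$
where the last step uses (9). Thus $K_\kappa\le C_d\mathcal M$.

Every $\theta\in\mathcal D$ with $K_\kappa(\theta)>L$ is consequently the center of a ball of radius $u\le4\rho$ with $u^{d-1+\kappa}\le C_d\nu(\mathbb B(\theta,u))/L$. By the Vitali covering lemma, there is a countable disjoint subfamily whose fivefold enlargements cover the set. The disjoint balls lie in $\mathbb B(0,5\rho)$, so summing over them proves (b). ∎

**Proof of Theorem 1(a).** Convexity gives $\|\theta_{out}-\theta^\star\|^2\le S$. Now take expectations in (2).

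**Proof of Theorem 1(b).** Letting $L\to\infty$ in Lemma 3(b) shows that $\{\theta\in\mathcal D:K_\kappa(\theta)=\infty\}$ is $\mathcal H^{d-1+\kappa}$-null. So is $\partial\mathcal D$. Since $F$ is Lipschitz, $\mathcal N_\kappa$ is null as well.

If $w_R=F(\theta^\star)\notin\mathcal N_\kappa$, then $\delta>0$ and $K:=K_\kappa(\theta^\star)<\infty$. Take $A$ from Lemma 3(a) at $\theta^\star$. Applying Assumption 2 at $\theta^\star+rh$ and letting $r\downarrow0$ gives $h^TAh\ge c\|h\|^2$. Hence $\|Ah\|\ge c\|h\|$, and
$$\begin{aligned}c\|\theta_{out}-\theta^\star\|&\le\Big\|\frac1T\sum_tA(\theta_t-\theta^\star)\Big\|\\&\overset{\text{(i)}}\le\Big\|\frac1T\sum_t\bar g(\theta_t)\Big\|+\frac KT\sum_t\|\theta_t-\theta^\star\|^{1+\kappa}\\&\overset{\text{(ii)}}\le\frac{3\rho\,\Xi}{\delta\sqrt T}+K\Big(\frac{2\rho\,\Xi}{c\sqrt T}\Big)^{(1+\kappa)/2}.\end{aligned}$$
Here (i) is Lemma 3(a), and (ii) uses Jensen's inequality and Lemma 2. Taking $L^2$ norms proves the claim.

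**Proof of Theorem 1(c).** Let $Y=\max\{K_1(\theta^\star),1/\delta\}$. By Lemma 3(b), the set
$$\{\theta\in\mathcal D:K_1(\theta)>L\ \text{ or }\ \rho-\|\theta\|<1/L\}$$
has volume at most $C_d\rho^{d-1}/L$. The map $F$ increases volume by a factor of at most $2^d$, and $F(\theta^\star)=w_R$ has a bounded density. Hence $\mathbb P(Y>L)\le C'/L$ for a constant $C'$.

By parts (a) and (b), the mean-square error given $R$ is at most $C''T^{-1}\min\{Y^2,\sqrt T\}$, with $C''$ independent of $R$ and $T$. Finally,
$$\mathbb E\min\{Y^2,\sqrt T\}=\int_0^{T^{1/4}}2L\,\mathbb P(Y>L)\,dL\le2C'T^{1/4}.\qquad∎$$

## C Proof of Theorem 2

We first show that noise prevents the iterates from concentrating near a hyperplane.

**Lemma 4.** Let Assumptions 1–3 hold with independent samples of law $\mu$ and $\|\theta^\star\|\le\rho/2$. Suppose that $\operatorname{Cov}_\mu g(\theta,X)\succeq\sigma^2I$ on $\mathcal D$, with $\sigma>0$. There are $c_1,T_0>0$, depending only on $d,G,\rho,c,\sigma$ and the hyperparameters, such that
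$$\frac1T\sum_t\mathbb E|\mathbf n^T\theta_t|\ge c_1T^{-1/4}\qquad\text{whenever }\|\mathbf n\|\ge1\text{ and }T\ge T_0 .$$

*Proof.* Fix an integer $1\le k\le T/2$ and a window $I=\{j,\dots,j+k-1\}$ with $1\le j\le T-k$. Choose a unit vector $q$, as a function of $W_{j-1}$, such that $W_{j-1}q$ is a multiple of $\mathbf n$. If $W_{j-1}$ is invertible, normalize $W_{j-1}^{-1}\mathbf n$. Otherwise take the first coordinate vector in its kernel. In both cases,
$$|q^TW_{j-1}h|\le(G\sqrt T/\alpha)\,|\mathbf n^Th|\quad\text{for all }h.$$

The vector $q$ is determined by $X_1,\dots,X_{j-1}$. So $Z=\sum_{t\in I}q^T\xi_t$ is a sum of martingale differences bounded by $2G$, with conditional variances at least $\sigma^2$. Hölder's inequality and (1) give
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sigma^3\sqrt k}{7G^2}.$$

For an upper bound, sum (4) over $I$. The momentum terms sum to a vector of norm at most $2bG$, and
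$$\sum_{t\in I}W_t\Delta_t=W_{j-1}(\theta_{j+k}-\theta_j)+\sum_{t\in I}(W_t-W_{t-1})(\theta_{j+k}-\theta_t).$$
Set $\Gamma_t=2\rho\operatorname{tr}(W_t-W_{t-1})+\|p_t\|+\|\bar g(\theta_t)\|$. Then
$$|Z|\le\frac{G\sqrt T}\alpha\big(|\mathbf n^T\theta_{j+k}|+|\mathbf n^T\theta_j|\big)+2bG+\sum_{t\in I}\Gamma_t.$$
By (2), the bound on $\operatorname{tr}W_T$, and $\|\bar g(\theta)\|\le2\|\theta-\theta^\star\|$, we have $T^{-1}\sum_t\mathbb E\Gamma_t\le CT^{-1/4}$. Here $C$ depends only on the quantities listed in the lemma.

Take expectations, sum over $j$ and divide by $T$:
$$\frac{\sigma^3\sqrt k}{14G^2}\le\frac{2G\sqrt T}\alpha\cdot\frac1T\sum_t\mathbb E|\mathbf n^T\theta_t|+2bG+CkT^{-1/4}.$$
Choose $k=\lceil\epsilon^2\sqrt T\rceil$ with $\epsilon=\sigma^3/(56CG^2)$. For large $T$, the left side is at least $4C\epsilon^2T^{1/4}$, while the last two terms total at most $3C\epsilon^2T^{1/4}$. The lemma follows. ∎

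**Step 1: a set of near-ties.** We construct a set $\mathcal C\subset[3/4,1]$ of Hausdorff dimension $\kappa$ and a probability measure $\chi$ on $[3/4,1]$ such that, for some $c_2>0$,
$$\min\{\chi([x-r,x]),\chi([x,x+r])\}\ge c_2r^\kappa\qquad(x\in\mathcal C,\ 0<r\le1).\tag{10}$$
For $\kappa=0$, take $\mathcal C=\{1\}$ and the point mass at $1$.

For $0<\kappa<1$, let $N(n)=\lfloor\kappa(n-\sqrt n)\rfloor$ for $n\ge0$. Its increments are $0$ or $1$. Let $\mathcal C_0$ consist of the numbers $\sum_{n\ge1}\varepsilon_n2^{-n}$ with $\varepsilon_n\in\{0,1\}$ and $\varepsilon_n=0$ whenever $N(n)=N(n-1)$. Such a digit-restricted set has Hausdorff dimension $\liminf N(n)/n=\kappa$ [Bishop and Peres, 2017, Chapter 1].

For each $n\ge0$, cover $\mathcal C_0$ by $2^{N(n)}$ closed dyadic intervals of length $2^{-n}$, and put mass $2^{-\kappa n}$ at both endpoints of each. The total mass is at most $2\sum_n2^{-\kappa\sqrt n}<\infty$. If $x\in\mathcal C_0$ and $2^{-n}\le r<2^{1-n}$, then both $[x-r,x]$ and $[x,x+r]$ contain an endpoint of level $n$. Each therefore has mass at least $(r/2)^\kappa$. Normalizing and applying $x\mapsto(3+x)/4$ gives (10).

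**Step 2: the MDP.** A state is $s=(i,\varepsilon,u)$. Its components are independent, with $i$ uniform on $\{1,\dots,d\}$, $\varepsilon$ a uniform sign, and $u\sim\chi$. The next state is a fresh draw under either action. The features are
$$\phi(s,0)=\mathbf e_i,\qquad\phi(s,1)=\begin{cases}u\,\mathbf e_2,&i=1,\\ \mathbf e_i,&i\ne1.\end{cases}$$
The behavior policy takes action $0$, and transitions are sampled independently. Then
$$U(\theta)=\frac1d\Big(\sum_{i\ge2}\theta_i+\mathbb E_\chi\max\{\theta_1,u\theta_2\}\Big),\qquad F(\theta)=\frac{\theta-\gamma U(\theta)\mathbf 1}d.$$
In this construction, subscripts $1,2,i$ on $\theta$ denote coordinates, while $\theta_t$ remains the iterate.

The function $U$ is $(2/\sqrt d)$-Lipschitz. With $\gamma=1/4$, this gives $h^T(F(\theta+h)-F(\theta))\ge\|h\|^2/(2d)$. Thus Assumption 2 holds and $F$ is bi-Lipschitz.

Let $a_0=1/(4\sqrt d)$ and $\mathcal Q=[a_0,2a_0]^d\subset\mathbb B(0,1/2)$. For $\theta^\star\in\mathcal Q$, use the reward
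$$R(s,\cdot)=\theta^\star_i-\gamma U(\theta^\star)+\varepsilon a_0/2.$$
It lies in $[0,1]$ because $0\le U(\theta^\star)\le2a_0$, and it has $w_R=F(\theta^\star)$. The independent sign gives $\operatorname{Cov}_\mu g(\theta,X)\succeq a_0^2I/(4d)$. Hence Lemma 4 applies uniformly over $\theta^\star\in\mathcal Q$.

**Step 3: fluctuations produce bias.** For $x\in\mathcal C$, let $\zeta_x(u)$ equal $1$, $\frac12$ or $0$ according as $u>x$, $u=x$ or $u<x$. Define
$$\Psi_x(\theta)=\mathbb E_\chi\big[(u\theta_2-\theta_1)_+-\zeta_x(u)(u\theta_2-\theta_1)\big].$$
The integrand is nonnegative, and $\Psi_x(\theta)=0$ when $\theta_1=x\theta_2$. The function $U-\Psi_x/d$ is linear with norm at most $2/\sqrt d$. Therefore
$$F(\theta)=A_x\theta-\gamma d^{-2}\Psi_x(\theta)\mathbf 1$$
for a matrix with $\|A_x\|\le3/(2d)\le1$. Averaging $\bar g(\theta_t)=F(\theta_t)-F(\theta^\star)$ and applying (3) gives
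$$\mathbb E\|\theta_{out}-\theta^\star\|\ge\gamma d^{-3/2}\Big(\frac1T\sum_t\mathbb E\Psi_x(\theta_t)-\Psi_x(\theta^\star)\Big)-\frac{6B}{\sqrt T}.\tag{11}$$

Let $\mathbf n=\mathbf e_1-x\mathbf e_2$, $\|\theta\|\le1$ and $y=\mathbf n^T\theta$. Then $|y|\le\sqrt2$ and $u\theta_2-\theta_1=(u-x)\theta_2-y$.

- If $y>0$ and $u\in[x,x+y/2]$, then $u\theta_2-\theta_1\le-y/2$ and $\zeta_x(u)\ge\frac12$.
- If $y<0$ and $u\in[x-|y|/2,x]$, then $u\theta_2-\theta_1\ge|y|/2$ and $\zeta_x(u)\le\frac12$.

In both cases the integrand is at least $|y|/4$. By (10), $\Psi_x(\theta)\ge c_2|y|^{1+\kappa}/8$. Jensen's inequality and Lemma 4 now give
$$\frac1T\sum_t\mathbb E\Psi_x(\theta_t)\ge\frac{c_2}8\big(c_1T^{-1/4}\big)^{1+\kappa}.\tag{12}$$

**Step 4: proof of (a).** Let $\Theta=\{\theta\in\mathcal Q:\theta_1/\theta_2\in\mathcal C\}$. For $\theta^\star\in\Theta$, take $x=\theta_1^\star/\theta_2^\star$, so that $\Psi_x(\theta^\star)=0$. Since $(1+\kappa)/4<1/2$, (11) and (12) give the claimed lower bound for large $T$.

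The set $\Theta$ contains a bi-Lipschitz image of $\mathcal C\times[4a_0/3,2a_0]^{d-1}$, under $(x,\theta_2,\dots,\theta_d)\mapsto(x\theta_2,\theta_2,\dots,\theta_d)$. Hence $F(\Theta)$ has dimension at least $d-1+\kappa$. By Theorem 1(b) and the lower bound just proved, $F(\Theta)\subset\mathcal N_{\kappa'}$ for every $\kappa'\in(\kappa,1]$. Its dimension is therefore exactly $d-1+\kappa$.

**Step 5: proof of (b).** Take $\kappa=0$. The MDP is finite, and $\Psi_1(\theta)=|\theta_1-\theta_2|/2$. Draw $\theta^\star$ uniformly from $\mathcal Q$. Then $w_R$ has a bounded density because $F^{-1}$ is Lipschitz.

The event $|\theta_1^\star-\theta_2^\star|\le c_1T^{-1/4}/2$ has probability of order $T^{-1/4}$. On this event, Lemma 4 makes the bracket in (11) at least $c_1T^{-1/4}/4$. The mean-square error given $R$ is then at least a constant times $T^{-1/2}$. Multiplying the two bounds proves (b). ∎

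## D Proof of Theorem 3

Since $\sum_{j=1}^J\rho_j\le4\rho$, every stage runs inside $\mathbb B(0,5\rho)$. All stages use the same $\eta$. Conditionally on earlier stages, Lemma 2 therefore applies with $5B$ in place of $B$ whenever the current ball contains $\theta^\star$. The first ball does contain it, because $\rho_J=2\rho$.

We have $2\rho/\sqrt T\le\rho_0\le4\rho/\sqrt T$ and $n_j\ge T/(4j^2)$. Thus $\rho_j\sqrt{n_j}\ge2^j\rho/j$. Define
$$E_j=\{\|z_j-\theta^\star\|\le\rho_j,\ \ \|z_{j-1}-\theta^\star\|>\rho_j/2\}.$$
On $E_j$, inequality (2) forces the variable $\Xi$ of stage $j$ to exceed $c\rho_j\sqrt{n_j}/8$. Put $\Lambda=40B/(c\rho)$, which is at least $2$ because $c\le2$ and $G\ge2\rho$. Markov's inequality gives
$$\mathbb P(E_j)\le\min\{1,(\Lambda j2^{-j})^4\}.$$

If no $E_j$ occurs, then $\|z_0-\theta^\star\|\le\rho_0$ by induction. On $E_j$, we have $\|z_0-\theta^\star\|\le\rho_j+\sum_{i=1}^j\rho_i\le3\rho_j$. Hence
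$$\mathbb E\|z_0-\theta^\star\|^2\le\frac{16\rho^2}T\Big(1+9\sum_{j\ge1}4^j\min\{1,(\Lambda j2^{-j})^4\}\Big).$$
Split the sum at $j_0=\lceil\log_2(\Lambda\log_2\Lambda)\rceil$. The terms with $j\le j_0$ total $O(4^{j_0})$, and the remaining terms total $O(\Lambda^4j_0^44^{-j_0})$. Both are $O(\Lambda^2\log^2\Lambda)$ with absolute constants. Substituting the value of $\Lambda$ proves the theorem. ∎
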